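# A Zero–One Law for Regression under the Mean Absolute Percentage Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which classes of regression models can be learned under the Mean Absolute Percentage Error (MAPE) when nothing is assumed about the distribution of the data. The infimum of the excess risks that can be guaranteed in the limit is either 0 or 1, and a combinatorial property of the class decides which. In particular, every positive excess can be guaranteed for a class of finite VC-dimension, even though Empirical Risk Minimization may guarantee nothing. We also characterize the classes for which an excess of exactly 0 can be guaranteed.

## 1 Introduction

Let $(X,Y)$ be a random pair in $\mathcal X\times\mathbb R$. The MAPE of a prediction $p$ for a target $y$ is
$$l(p,y)=\frac{|p-y|}{|y|},$$
where $a/0=\infty$ for $a>0$ and $0/0=1$. The risk of a model $g$ is $L(g)=\mathbb E\,l(g(X),Y)$.

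De Myttenaere, Golden, Le Grand and Rossi [1, 2] proved that Empirical Risk Minimization (ERM) is consistent for this loss. They require bounded models of controlled VC-dimension, and a bound $|Y|\ge\lambda>0$. They ask in [1] whether truncation can remove this bound, as it removes the upper bound on $|Y|$ for the squared error. For the squared error a moment condition has to remain, since otherwise all risks may be infinite. Under the MAPE, however, the null model has risk 1 whatever the distribution. This suggests another question: *for which classes $G$ can a learner approach the best risk in $G$ under every distribution?* The target may now vanish or accumulate at zero, and it need not have any moment.

The answer is a zero–one law. Either the learner can come within any prescribed $\epsilon>0$ of the best model, or it can guarantee nothing better than the excess of 1 obtained by always predicting zero. Every class of finite VC-dimension is of the first kind. Thus, for a fixed class, the VC hypothesis of [1] suffices alone, with no bound on the target or on the models. Two concessions are unavoidable: the learner may have to predict outside $G$, and $\epsilon$ cannot in general be zero, even for constant models. We find exactly when it can.

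The closest characterization that we know for unbounded losses is that of Tsir Cohen, Hanneke and Kontorovich [3]. It concerns metric losses, and distributions for which the best risk in the class is zero. Here the distribution is arbitrary, and the loss is unbounded even on bounded predictions. Our obstruction is a variant of the independent sequences by which van Handel [4], building on [5], characterized universal Glivenko–Cantelli classes. Uniform convergence of probabilities does not solve our problem, because a region of arbitrarily small probability can carry infinite risk. For the same reason we cannot accept the small rate of false positives allowed in reliable learning [6].

Section 2 gives the definitions and the classification. Section 3 proves the negative results. Sections 4 and 5 construct the learners, for $\epsilon>0$ and $\epsilon=0$ respectively.

## 2 General setting

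### 2.1 Risks and learners

The space $\mathcal X$ is a complete separable metric space, and $\mathcal A=\{T_1,T_2,\dots\}$ is a countable algebra generating its Borel sets. The observations $(X_i,Y_i)$ are independent with law $P$, and $\mu$ is the law of $X$. We write $P_n$ and $\mu_n$ for the empirical measures, and $P_n[\cdot]$ for empirical means.

It is convenient to use the *gain* $q=1-l$ and its expectation $\Gamma=1-L$. Since $q(0,y)=0$, the gains of functions with disjoint supports add. We have $q(p,0)\le0$ and, for $y\ne0$,
$$q(p,y)\le\min\Big(1,\ \frac{|p|}{|y|},\ 2-\frac{|p|}{|y|}\Big),\qquad |q(p,y)-q(p',y)|\le\frac{|p-p'|}{|y|}.\tag{1}$$
Outside the definition of $l$, we read $0/0$ as $0$.

Throughout, $G$ is a class of real Borel functions that contains the null model, so $L_G^*=\inf_G L\le1$. As in [4], we assume that $G$ is *separable*: it has a countable subclass $G_0\ni0$ that approximates each $g\in G$ arbitrarily well on each finite set. Countable classes are separable. So is every class of continuous functions: for each finite list of pairs (basic open set, rational interval), keep one model that maps each set into its interval, if there is one.

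A learner is a sequence of predictors $\hat g_n(x)$, jointly measurable in $x$ and the first $n$ observations. They need not belong to $G$. The learner is *$\epsilon$-consistent* if
$$\limsup_{n\to\infty}L(\hat g_n)\le L_G^*+\epsilon\quad\text{almost surely, for every }P.$$

### 2.2 Classes of models

Let $H\subset\mathbb R$. A sequence $(g_j)_{j\ge1}$ is *$H$-split* if for every $\omega\in\{0,1\}^{\mathbb N}$ there is a point $x$ such that, for all $j$,
$$g_j(x)\in H\ \text{ if }\omega_j=1,\qquad |g_j(x)|\le1/j\ \text{ if }\omega_j=0.$$
A *window* is a set $\{p:\gamma<|p|<\beta\}$ with $0<\gamma<\beta<\infty$. A sequence is **split** if it is $H$-split for some window $H$.

A sequence is **fading** if it tends to zero pointwise on some set on which none of its members vanishes identically. For binary classes, this amounts to an infinite eluder sequence centered at zero in the sense of [7]. A split sequence is fading, as one sees from the points associated with the $\omega$ that have a single 1.

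Theorems 1, 2 and 3 below give the following classification.

| The class $G$ contains | An $\epsilon$-consistent learner exists exactly for |
|---|---|
| no fading sequence | $\epsilon\ge0$ |
| a fading sequence, but no split sequence | $\epsilon>0$ |
| a split sequence | $\epsilon\ge1$ |

### 2.3 VC-dimension and examples

Following [1], let $V_{MAPE}$ be the VC-dimension of the sets $\{(x,y,t):t\le l(g(x),y)\}$, $g\in G$. *If $V_{MAPE}<\infty$, then $G$ has no split sequence.* Indeed, given a split sequence, attach distinct indices $j_s\ge2/\gamma$ to the words $s\in\{0,1\}^k$. For each $i\le k$ there is a point $x_i$ with $|g_{j_s}(x_i)|>\gamma$ when $s_i=1$ and $|g_{j_s}(x_i)|\le\gamma/2$ when $s_i=0$. The $k$ points $(x_i,\gamma/8,6)$ are then shattered.

If $g\ne0$, the sequence $(g/j)$ is fading. Constant models, linear models and ReLU networks of fixed architecture therefore lie in the second row of the table.

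So does the class of all 1-Lipschitz functions, whose VC-dimension is infinite on $\mathbb R^d$. A split sequence would assign points at distance at least $\gamma$ to any two $\omega$ that differ infinitely often, which is impossible in a separable space.

The first row contains all finite classes, and all classes whose nonzero members satisfy $|g|\ge a$ everywhere for a fixed $a>0$. The third contains the continuous functions from $[0,1]$ to $[0,1]$: extend the digit functions of the Cantor set. In particular, on $[0,1]$ no learner can guarantee an excess smaller than 1 over the Bayes risk.

## 3 Obstructions to learning

### 3.1 Split sequences

The first lemma adapts the construction of [4, Section 3.2].

**Lemma 1.** *Let $H\subset\mathbb R$ and $S\subset\mathcal X$ be Borel sets, and let $\mu$ be a probability measure with $\mu(S)>0$. Suppose that for every $\alpha>0$ and every finite family of non-null Borel subsets of $S$, there is $g\in G$ such that both $\{|g|<\alpha\}$ and $\{g\in H\}$ meet each member of the family in a non-null set. Then $G$ contains an $H$-split sequence.*

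*Proof.* Put $B_\emptyset=S$. Given non-null sets $B_s$, $s\in\{0,1\}^{j-1}$, obtain $g_j$ from the hypothesis with $\alpha=1/j$. By inner regularity, choose non-null compact sets $B_{s0}\subset B_s\cap\{|g_j|<1/j\}$ and $B_{s1}\subset B_s\cap\{g_j\in H\}$. The nested compact sets indexed by the prefixes of any $\omega$ have a common point. ∎

For an $H$-split sequence with $H$ Borel, the pairs $(\omega,x)$ that satisfy the definition form a Borel set with nonempty sections. By the Jankov–von Neumann theorem [8, Theorem 18.1], we can choose $x=\varphi(\omega)$ with $\varphi$ universally measurable.

The next lemma shrinks the window. It is the reason why no value between 0 and 1 appears in the table.

**Lemma 2.** *If $G$ contains a split sequence, then for every $p\in(0,1)$ there is $y_0\ne0$ such that $G$ contains an $I$-split sequence with $I=\{z:p\le z/y_0\le1\}$.*

*Proof.* Let $\omega$ consist of fair independent bits, and let $\mu$ be the law of $\varphi(\omega)$. Then $\mu\{g_j\in H\}\ge1/2$. Finitely many intervals of the stated form cover the window $H$. For one of them, a subsequence of $\mathbf 1_{\{g_j\in I\}}$ therefore converges weakly in $L^2(\mu)$ to some nonzero $h\ge0$.

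Let $B\subset\{h>0\}$ be non-null. Along the subsequence, $\mu(B\cap\{g_j\in I\})\to\int_Bh\,d\mu>0$. Moreover,
$$\mu(B\cap\{|g_j|\le1/j\})\ge\Pr\{\varphi(\omega)\in B,\ \omega_j=0\}\to\mu(B)/2.$$
So Lemma 1 applies with $S=\{h>0\}$. ∎

### 3.2 Rare small targets

We use a classical method of successive perturbations (compare [9, 10]). A subscript indicates the distribution under which a risk or gain is computed.

**Lemma 3.** *Fix a learner, a constant $c>0$ and a nonempty set $\mathcal P$ of distributions. Suppose that for all $P\in\mathcal P$, $\delta\in(0,1)$ and $N\ge1$, there are $Q\in\mathcal P$ and $n\ge N$ with*
$$Q\ge(1-\delta)P,\qquad Q^n\{L_Q(\hat g_n)\ge N\}\ge c.\tag{2}$$
*Then the learner is not $\epsilon$-consistent for any finite $\epsilon$.*

*Proof.* Start from $Q_0\in\mathcal P$ and $n_0=1$. Obtain $(Q_k,n_k)$ from $Q_{k-1}$ with $\delta=2^{-k-1}/n_{k-1}$ and $N=n_{k-1}+1$. The $Q_k$ converge in total variation to a distribution $Q$, and $Q\ge(1-\frac1{2n_k})Q_k$. Hence $L_Q\ge L_{Q_k}/2$ and $Q^{n_k}\ge Q_k^{n_k}/2$. Under $Q$, the risk at time $n_k$ is thus at least $k/2$ with probability at least $c/2$, whereas $L_G^*\le1$. ∎

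To obtain (2), suppose that under $P$ the predictor $\hat g_n$ is nonzero somewhere on a fixed finite set $U$ with probability greater than $2c$. Choose $a>0$ such that $\max_U|\hat g_n|\ge a$ with probability at least $2c$. Put
$$Q=(1-s)P+s\,\mathrm{Unif}(U)\otimes\delta_y.$$
Then (2) holds if $0<s\le\delta$, $(1-s)^n\ge1/2$, and $y>0$ is so small that $s(a/y-1)\ge N|U|$. We call this *contaminating $P$ on $U$*. The mass $s$ can be as small as we wish.

### 3.3 Inconsistency

**Theorem 1.**

1. *If $G$ contains a split sequence, no learner is $\epsilon$-consistent for any $\epsilon<1$.*
2. *If $G$ contains a fading sequence, no learner is $0$-consistent.*
3. *Let $G$ consist of the functions $\min(1,\max(0,a\cdot x+b))$ on $\mathbb R^2$. No learner with values in $G$ is $\epsilon$-consistent for any $\epsilon<1$.*

*Proof.* In each case we assume that such a learner exists, and we verify the hypothesis of Lemma 3.

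*Part 1.* Choose $p,\tau\in(0,1)$ such that $\kappa=p^2-(\epsilon+2\tau)/(1-\tau)>0$. Take $(g_j)$ and $y_0$ from Lemma 2. Let $\mu$ be the law of $\varphi(\omega)$ when the bits are independent and equal to 1 with probability $p$.

Let $\mathcal P$ consist of the distributions $(1-t)\,\mu\otimes\delta_{y_0}+\nu$, where $\nu$ is finitely supported, has mass $t<\tau$ and has nonzero targets. We also require that some subsequence of $(g_j)$ tend to zero at all the $x$-coordinates of the atoms of $\nu$.

Along that subsequence, (1) gives $\liminf\Gamma(g_j)\ge(1-t)p^2$. So for large $n$, with probability at least $1/2$,
$$(1-t)p^2-\epsilon-\tau\le\Gamma(\hat g_n)\le(1-t)\mu\{\hat g_n\ne0\}+t.$$
On this event, $\mu\{\hat g_n\ne0\}\ge\kappa$. By Fubini's theorem, $\Pr\{\hat g_n(x)\ne0\}>\kappa/4$ for a non-null set of $x$.

For almost every $\omega$, infinitely many bits of the given subsequence are zero. We can therefore choose such an $x$ at which a further subsequence tends to zero. A small contamination on $\{x\}$ stays in $\mathcal P$ and gives (2) with $c=\kappa/8$.

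*Part 2.* Let $(g_j)$ be fading on $A$, and choose $x_j\in A$ with $g_j(x_j)\ne0$. Let $\mathcal P$ consist of the finitely supported distributions on $A\times(\mathbb R\setminus\{0\})$. Given $P$ and $\delta$, let $P'$ be the mixture that gives weight $1-\delta/2$ to $P$ and weight $\delta/2$ to the point $(x_j,g_j(x_j))$. Since $\Gamma_P(g_j)\to0$, we can choose $j$ so that $\Gamma_{P'}(g_j)>0$.

Under $P'$ and for large $n$, the learner has positive gain with probability greater than $1/2$. It is then nonzero somewhere on the finite support of $X$. Contaminating $P'$ there, with $s\le\delta/2$, gives (2) with $c=1/4$.

*Part 3.* Choose $\tau>0$ with $\epsilon+3\tau<1$. Let $\mathcal P$ consist of the finitely supported distributions that give mass $1-t>1-\tau$ to the point $x=(0,0)$, $y=1$, and whose other atoms have $x$ in the open lower half-plane and $y>0$.

The model with $b=1$ and $a=(0,K)$ has gain $1-t$ for large $K$. A model that vanishes at the origin has gain at most $t$. Thus, for large $n$, $\hat g_n(0,0)>0$ with probability greater than $3/4$.

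A member of $G$ that is positive at the origin is positive at one of the points $(\pm1,-h)$ for all small $h>0$. So for some fixed $h>0$, $\hat g_n$ is nonzero at one of these two points with probability greater than $1/2$. Contaminating there gives (2) with $c=1/4$. ∎

These arguments also exclude $\epsilon$-consistency in probability. They use only nonzero targets, so they do not depend on the conventions at $y=0$. Part 3 applies to ERM, with or without a penalty, on a bounded class of finite VC-dimension.

## 4 Learning within a tolerance

In this section $G$ has no split sequence.

### 4.1 Safe sets

Call a Borel set $D$ *safe* if
$$W(D):=\mathbb E\big[\mathbf 1_D(X)/|Y|\big]<\infty.$$
Finite unions of safe sets are safe, and $\mu$-null sets have $W=0$. The learner will look for a safe set outside which no good model gains much, and it will predict zero outside that set.

Fix a window $H$. A pair $(u,v)$ of finite tuples of points is *$\alpha$-separated* if some $g\in G_0$ satisfies $|g|<\alpha$ on $u$ and $g\in H$ on $v$. This relation is Borel, and it is preserved when points are deleted or permuted within a tuple. A pair $(E,A)$ of Borel sets is *$\alpha$-separated* if, for all $k,k'\ge0$, $\mu^{k+k'}$-almost every $(u,v)\in E^k\times A^{k'}$ is.

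**Lemma 4.** *For every $\eta>0$ there is $\alpha\in\{1,1/2,1/3,\dots\}$ such that $\mu(S)<\eta$ whenever $(S,S)$ is $\alpha$-separated.*

*Proof.* Otherwise, take sets $S_j$ with $\mu(S_j)\ge\eta$ and $(S_j,S_j)$ $1/j$-separated. A subsequence of $\mathbf 1_{S_j}$ converges weakly in $L^2(\mu)$ to a nonzero $h\ge0$.

Given $\alpha>0$ and non-null sets $B_1,\dots,B_k\subset\{h>0\}$, choose $j\ge1/\alpha$ with all $B_i\cap S_j$ non-null. Almost every $(u,v)$ with $u_i,v_i\in B_i\cap S_j$ is $\alpha$-separated. As $G_0$ is countable, a single $g$ separates a non-null set of these pairs. Then $\{|g|<\alpha\}$ and $\{g\in H\}$ meet each $B_i$ in a non-null set. Lemma 1 now gives a split sequence, a contradiction. ∎

### 4.2 Covering from the data

Call a Borel set $A$ *admissible* if, for every $\alpha>0$, there is a Borel set $E$ such that $E^c$ is safe and $(E,A)$ is $\alpha$-separated. The empty set is admissible, with $E=\mathcal X$.

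Admissible sets depend on the unknown $P$. We approximate them by the sets
$$N_\alpha(u,v)=\{x:(ux,v)\text{ is not }\alpha\text{-separated}\},$$
where juxtaposition denotes concatenation. Let $\mathcal D$ be the family of finite unions of such sets, with $1/\alpha$ an integer and $u,v$ tuples of sample points. This family has a fixed countable index set, and each member depends on finitely many observations. The idea of inferring a label from the failure to extend a shattered tuple comes from Hanneke's work on active learning [11].

**Lemma 5.** *Let $A$ be admissible and $\eta>0$. Almost surely, some safe $D\in\mathcal D$ satisfies $\mu(A\setminus D)<\eta$.*

*Proof.* Take $\alpha$ from Lemma 4, and $E$ from the definition of admissibility. Let $K$ be the set of finite tuples $s$ such that, for all $k,k'\ge0$, the pair $(su,v)$ is $\alpha$-separated for almost every $(u,v)\in E^k\times A^{k'}$. The set $K$ is Borel, contains the empty tuple and is closed under deletion. Put $F(s)=\{x\in A:sx\in K\}$.

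Let $s_0$ be the empty tuple. Set $s_i=s_{i-1}X_i$ if $X_i\in F(s_{i-1})$, and $s_i=s_{i-1}$ otherwise. Then $s_i\in K$, and the sets $F_i=F(s_i)$ decrease to a random set $S\subset A$.

If $X_{i+t}\in F_{i+t-1}$ for $t=1,\dots,k$, then $(X_{i+1},\dots,X_{i+k})$ is part of $s_{i+k}$ and so belongs to $K$. Therefore
$$\begin{aligned}\mathbb E\,\mu^k(S^k\setminus K)&\le\Pr\{(X_{i+1},\dots,X_{i+k})\in F_i^k\setminus K\}\\&\le\sum_{t=1}^k\mathbb E\,\mu(F_i\setminus F_{i+t-1})\le k\,\mathbb E\,\mu(F_i\setminus S).\end{aligned}$$
The right side tends to zero as $i\to\infty$. Almost surely, then, almost every tuple from $S$ lies in $K$, and so $(S,S)$ is $\alpha$-separated. By Lemma 4, $\mu(F_i)<\eta$ for some $i$.

Now fix $i$ and condition on the first $i$ observations. Among $X_{i+1},\dots,X_n$, let $u_n$ list the points of odd index that lie in $E$, and $v_n$ the points of even index that lie in $A$. The sets $D_n=N_\alpha(s_iu_n,v_n)$ belong to $\mathcal D$ and increase with $n$. Since $s_i\in K$, Fubini's theorem gives $\mu(D_n\cap E)=0$ almost surely. So $D_n$ is safe.

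Let $x\in A\setminus F_i$. As $s_ix\notin K$, there is a non-null set of pairs $(u,v)$, in some $E^k\times A^{k'}$, for which $(s_ixu,v)$ is not $\alpha$-separated. Disjoint blocks of observations give independent trials, so almost surely such a pair eventually occurs within $(u_n,v_n)$. Then $x\in D_n$. By Fubini's theorem again, $\mu(A\setminus\bigcup_nD_n)\le\mu(F_i)$ almost surely. These conclusions hold for all $i$ simultaneously, which proves the lemma. ∎

### 4.3 A uniform law of large numbers

The learner must also recognize when a set is large enough. Put $w_n(y)=\min(n,1/|y|)$ and
$$\Delta_n(D)=\sup\big\{\mu_n(\{g\in H\}\setminus D):\ g\in G_0,\ P_n[\,|g(X)|\,w_n(Y)]<3\big\}.$$
For all sets $A$ and $D$,
$$\Delta_n(D)\le\Delta_n(A)+\mu_n(A\setminus D).\tag{3}$$

**Lemma 6.** *For every $\eta>0$ there is a finite union $A$ of admissible sets such that $\limsup_n\Delta_n(A)\le\eta$ almost surely.*

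*Proof.* Among the countable unions of admissible sets, choose one of maximal measure, $A^*$. By (3), it suffices to show that $\Delta_n(A^*)\to0$ almost surely. Let $\mathcal A'$ be the algebra generated by $\mathcal A$ and $A^*$.

For each Borel set $R\subset\mathcal X^k$, we have $\mu_n^k(R)\to\mu^k(R)$ almost surely, by Hoeffding's inequality for U-statistics [12]. Fix a sample for which this holds on the countable algebras generated by the $\mathcal A'$-rectangles and the sets of $1/j$-separated pairs, $j\ge1$. Require also that $P_n[\mathbf 1_T(X)w_t(Y)]$ converge to its expectation for all $T\in\mathcal A'$ and all integers $t$.

Suppose that, along a subsequence, models $g_n$ satisfy the constraint in $\Delta_n$ and $\mu_n(\{g_n\in H\}\setminus A^*)\ge c>0$. After a diagonal extraction, for all $T\in\mathcal A'$ and all $j$,
$$\mu_n(T\cap\{g_n\in H\})\to\int_Ta\,d\mu,\qquad\mu_n(T\cap\{|g_n|<1/j\})\to\int_T\rho_j\,d\mu.$$
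The densities $a$ and $\rho_j$ exist and take values in $[0,1]$, because the limits are additive in $T$ and dominated by $\mu$. The set $A=\{a>0\}$ satisfies $\mu(A\setminus A^*)\ge c$. We show that it is admissible, which contradicts the choice of $A^*$. It suffices to treat $\alpha=1/j$, and we take $E=\{\rho_j>0\}$.

*Separation.* Let $R\subset\mathcal X^k\times\mathcal X^{k'}$ be the set of pairs that are not $\alpha$-separated. Let $\nu_n$ be the restriction of $\mu_n^{k+k'}$ to $\{|g_n|<\alpha\}^k\times\{g_n\in H\}^{k'}$, and let $\nu=(\rho_j\mu)^k\otimes(a\mu)^{k'}$. Then $\nu_n(R)=0$, and $\nu_n(R')\to\nu(R')$ for each finite union $R'$ of $\mathcal A'$-rectangles. Since $\nu_n\le\mu_n^{k+k'}$ and $\nu\le\mu^{k+k'}$, we obtain
$$\nu(R)\le2\mu^{k+k'}(R\triangle R').$$
The right side can be made arbitrarily small. So $\nu(R)=0$, and $(E,A)$ is $\alpha$-separated.

*Safety.* For $T\in\mathcal A'$ and $t\le n$, the constraint on $g_n$ gives
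$$P_n[\mathbf 1_T(X)w_t(Y)]\le3/\alpha+t\,\mu_n(T\cap\{|g_n|<\alpha\}).$$
In the limit, $\mathbb E[\mathbf 1_T(X)w_t(Y)]\le3/\alpha+t\int_T\rho_j\,d\mu$. Approximate $E^c$ by sets $T$, and then let $t\to\infty$. This gives $W(E^c)\le3/\alpha$. ∎

### 4.4 Selection

We use the following device twice. We fix a countable list of candidates, each defined by finitely many observations, and a test. At time $n$ we select the first candidate whose defining observations are available and which passes the test. If there is none, we predict zero.

Call a candidate *recurrent* if it passes infinitely often. If some candidate passes for all large $n$, the selection eventually ranges over a finite set of recurrent candidates. By conditioning on the defining observations, we may apply laws of large numbers to all candidates simultaneously.

Fix $\epsilon\in(0,1)$. Here the candidates are the triples $(k,D,M)$, where $k,M$ are positive integers and $D\in\mathcal D$. Both $\mathcal D$ and $\Delta_n$ refer to the window $H_k=\{\epsilon/k<|p|<2k\}$. The test consists of three conditions:

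- (a) $P_n\{0<|Y|<1/k\text{ or }|Y|>k\}\le\epsilon$;
- (b) $P_n[\mathbf 1_D(X)w_n(Y)]\le M$;
- (c) $\Delta_n(D)\le\epsilon$.

**Lemma 7.** *Let $g\in G$ satisfy $\Gamma(g)\ge0$. Almost surely, some candidate passes for all large $n$. Moreover, for every recurrent candidate, $D$ is safe, and for every Borel set $B$ there is a Borel function $f$ with*
$$|f|\le2k\mathbf 1_D,\qquad\Gamma(f)\ge\Gamma(g\mathbf 1_B)-3\epsilon.$$

*Proof.* Choose $k$ so that the event in (a) has probability less than $\epsilon$. Take $A$ from Lemma 6 with $\eta=\epsilon/3$. Lemma 5, applied to each piece of $A$, gives a safe $D\in\mathcal D$ with $\mu(A\setminus D)<\epsilon/3$. By (3), condition (c) eventually holds. If $r$ observations define $D$, the upper limit of the left side of (b) is at most $W(D)+r$. So $(k,D,M)$ eventually passes when $M$ is large.

Now take any recurrent candidate. By (a), the event there has probability at most $\epsilon$. By (b), $\mathbb E[\mathbf 1_D(X)w_t(Y)]\le M$ for each $t$, so $D$ is safe.

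Since $\Gamma(g)\ge0$, we have $g(X)=0$ almost surely on $\{Y=0\}$, and (1) gives $\mathbb E[|g(X)|/|Y|]\le2$. So $g$ eventually satisfies the constraint in $\Delta_n$. This constraint and membership in $H_k$ are open conditions. Approximating $g$ on the sample by a member of $G_0$, we get $\mu_n(\{g\in H_k\}\setminus D)\le\Delta_n(D)$ for large $n$. By (c), $\mu(\{g\in H_k\}\setminus D)\le\epsilon$.

Let $f$ equal $g$ on $B\cap D\cap\{g\in H_k\}$, and zero elsewhere. Then $\Gamma(g\mathbf 1_B)-\Gamma(f)$ is the expectation of $q(g(X),Y)$ over an event on which $X\notin D$ or $g(X)\notin H_k$. The two events just bounded contribute at most $2\epsilon$, since $q\le1$. Outside them, either $Y=0$, or $1/k\le|Y|\le k$ and $g(X)\notin H_k$. In both cases $q\le\epsilon$. ∎

### 4.5 Optimization

It remains to fit a bounded function on a safe set. For use in Section 5, we also allow unbounded predictions on a second set. Given a Borel function $\theta>0$, call a Borel set $C$ *tame* if, almost everywhere on $C$,
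$$\mathbb E\Big[\frac{\mathbf 1_{\{|Y|<\theta(X)\}}}{|Y|}\,\Big|\,X\Big]\le2\,\mathbb E\Big[\frac{\mathbf 1_{\{|Y|\ge\theta(X)\}}}{|Y|}\,\Big|\,X\Big].$$

**Lemma 8.** *Given $D$, $C$, $\theta$ and $b>0$, there is a learner $(f_n)$ such that, whenever $D$ is safe and $C$ is tame,*
$$\liminf_n\Gamma(f_n)\ge\Gamma^*:=\sup\{\Gamma(f):|f|\le b\mathbf 1_D\text{ outside }C\}\quad\text{almost surely}.$$

*Proof.* Put $\lambda_j=j^{-1/8}$ and
$$e_j=b\mathbf 1_D+\lambda_j^{-1}\mathbf 1_{C\cap\{\theta\ge\lambda_j\}}.$$
On $C$ we have $\mathbb E[1/|Y|\mid X]\le3/\theta(X)$, so each set $\{e_j>0\}$ is safe.

Enumerate the $\mathcal A$-simple functions with rational values as $h_1,h_2,\dots$, and let $h_{ij}$ be $h_i$ clipped to $[-e_j,e_j]$. Then $\sup_{i,j}\Gamma(h_{ij})=\Gamma^*$. Indeed, if $f$ is feasible and has finite gain, then $\Gamma(f\mathbf 1_{\{|f|\le e_j\}})\to\Gamma(f)$ by dominated convergence. Each of these truncations can be approximated in $L^1(W)$ by the $h_{ij}$, and (1) transfers the approximation to the gains.

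Let $f_n$ maximize, over the $h_{ij}$ with $i,j\le n$, the empirical version of
$$\Gamma_n(f)=\mathbb E\big[q(f(X),Y)\mathbf 1_{\{|Y|\ge\lambda_n\}}\big].$$
The summands are bounded by $(b+1)n^{1/4}$. By Hoeffding's inequality and the Borel–Cantelli lemma, the largest deviation over these $n^2$ functions tends to zero almost surely. For fixed $j$, safety gives
$$\sup_{|f|\le e_j}|\Gamma_n(f)-\Gamma(f)|\le\mathbb E\Big[\frac{e_j(X)}{|Y|}\mathbf 1_{\{|Y|<\lambda_n\}}\Big]\to0.\tag{4}$$
Hence $\liminf\Gamma_n(f_n)\ge\Gamma^*$ almost surely.

Fix $j$ and put $r_n=f_n\mathbf 1_{\{|f_n|>e_j\}}$. This function is supported in $C\cap\{\theta\ge\lambda_n\}$. By (4), $\limsup\Gamma_n(f_n-r_n)\le\Gamma^*$, so $\liminf\Gamma_n(r_n)\ge0$. Where $r_n(x)\ne0$ and $y\ne0$, (1) gives
$$q(r_n(x),y)+\frac{|r_n(x)|}{2|y|}\le2-\frac{|r_n(x)|}{2|y|}\le2\cdot\mathbf 1_{\{|y|>e_j(x)/4\}}.$$
With the sample held fixed, put $R_n=\mathbb E[\mathbf 1_{\{|Y|\ge\lambda_n\}}|r_n(X)|/|Y|]$. Integrating the last inequality over $\{|Y|\ge\lambda_n\}$ gives $\limsup R_n\le4\pi_j$, where $\pi_j=P\{X\in C,\ |Y|>e_j(X)/4\}$.

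By tameness, $\mathbb E[|r_n(X)|/|Y|]\le3R_n$, so $|\Gamma(r_n)-\Gamma_n(r_n)|\le3R_n$. Together with (4), this yields $\liminf\Gamma(f_n)\ge\Gamma^*-12\pi_j$. Finally $\pi_j\to0$, because $e_j\to\infty$ on $C$. ∎

### 4.6 Consistency

**Theorem 2.** *If $G$ has no split sequence, and in particular if $V_{MAPE}<\infty$, then an $\epsilon$-consistent learner exists for every $\epsilon>0$.*

*Proof.* We may assume $\epsilon<1$. At time $n$, select $(k,D,M)$ as in Section 4.4. Run the learner of Lemma 8, with $b=2k$ and $C=\emptyset$, on the observations that follow those defining $D$. This procedure is measurable, since all its suprema and choices range over countable sets.

Eventually only finitely many candidates occur, and they are all recurrent. For each $g\in G$ with $\Gamma(g)\ge0$, Lemma 8 and Lemma 7 with $B=\mathcal X$ give $\liminf\Gamma(\hat g_n)\ge\Gamma(g)-3\epsilon$ almost surely. Since $0\in G$, a sequence of such models has risks tending to $L_G^*$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎

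## 5 Exact consistency

By Theorem 1, the tolerance cannot simply be sent to zero. When there is no fading sequence, a different mechanism is available. Any model that predicts on a region dominated by very small targets loses a definite amount there, and the learner can use this amount as its tolerance.

**Theorem 3.** *If $G$ has no fading sequence, a $0$-consistent learner exists.*

*Proof.* The hypothesis has three consequences.

- **(F1)** The Borel function $m(x)=\inf(\{|g(x)|:g\in G_0,\ g(x)\ne0\}\cup\{1\})$ is positive, since otherwise some sequence would be fading on $\{x\}$. By density, each $g\in G$ satisfies $g(x)=0$ or $|g(x)|\ge m(x)$. On any finite set, it has the same zeros as some member of $G_0$.
- **(F2)** Every countable set has a finite subset such that any model vanishing on the subset vanishes on the whole set. Otherwise some sequence would be fading on that set.
- **(F3)** For bounded Borel $\psi$, $P_n[\psi\mathbf 1_{\{g\ne0\}}]$ converges almost surely to its expectation, uniformly over $g\in G_0$.

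For (F3) we use [4, Theorem 1.3]. For a countable family of Borel sets in a Polish space, it gives the following alternative. Either the family contains a sequence that realizes every infinite pattern of memberships, or, for all $\mu$ and $\eta>0$, its indicators are covered by finitely many brackets of $L^1(\mu)$-width at most $\eta$. For the sets $\{g\ne0\}$, the first case would give a fading sequence. In the second, (F3) follows from the law of large numbers for the brackets.

*The costly region.* Take $\theta=m/4$ and define
$$\psi_k(x,y)=\begin{cases}\min(k,\ m(x)/|y|)&\text{if }|y|<\theta(x),\\-2m(x)/|y|&\text{otherwise.}\end{cases}$$
Then $-8\le\psi_k\le k$. The functions $\zeta_k(x)=\mathbb E[\psi_k\mid X=x]$ increase to a possibly infinite limit $\zeta$. Put $Z=\{\zeta>0\}$. A set is tame exactly when it meets $Z$ in a null set.

If $|p|\ge m(x)$, then (1) gives $q(p,y)\le-|p|\psi_k(x,y)/(2m(x))$, and this also holds at $y=0$. On $Z$, the conditional gain of such a prediction is thus at most $-\zeta/2$. For every $g\in G$ with $\Gamma(g)\ge0$, every $k$ and every $T\in\mathcal A$, we deduce that
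$$\Gamma(g\mathbf 1_{Z^c})-\Gamma(g)\ge\frac12\int_{\{g\ne0\}}\zeta^+d\mu\ge\frac12\,\mathbb E\big[\psi_k\mathbf 1_{T\cap\{g\ne0\}}\big].\tag{5}$$

*The candidates.* A candidate is now a quadruple $(U,T,k,\sigma)$. Here $U$ is a finite set of sample points, $T\in\mathcal A$, $k$ is a positive integer and $\sigma\in(0,1)$ is rational. Let $C_U$ be the union of the sets $\{g\ne0\}$ over the $g\in G_0$ that vanish on $U$. The test consists of two conditions:

- (d) $P_n[\psi_j\mathbf 1_{T_i\cap C_U}]\le n^{-1/8}$ for all $i,j\le n^{1/4}$;
- (e) $P_n[\psi_k\mathbf 1_{T\cap\{g\ne0\}}]\ge\sigma$ for all $g\in G_0$ that do not vanish identically on $U$.

*Some candidate passes for all large $n$.* Let $G_1=\{g\in G_0:\mu(Z\cap\{g\ne0\})>0\}$. Almost surely, the members of $G_0$ that vanish at all sample points in $Z$ are exactly those outside $G_1$. By (F2), a finite set $U$ of sample points has the same property. Then $C_U$ is the fixed set $\bigcup_{g\in G_0\setminus G_1}\{g\ne0\}$, which meets $Z$ in a null set. The expectations in (d) are therefore nonpositive. By Hoeffding's inequality and the Borel–Cantelli lemma, (d) eventually holds.

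If $G_1$ is empty, (e) is void. Otherwise put
$$c=\inf_{g\in G_1}\int_{\{g\ne0\}}\min(1,\zeta^+)\,d\mu.$$
If $c$ were zero, we could choose $g_j\in G_1$ with summable integrals. Almost every $x\in Z$ would then satisfy $g_j(x)=0$ for all large $j$, and $(g_j)$ would be fading on the set of these $x$. So $c>0$.

Choose $k$ so that $\min(1,\zeta_k^+)$ is within $c/4$ of $\min(1,\zeta^+)$ in $L^1(\mu)$. Then choose $T\in\mathcal A$ with $(k+8)\,\mu(T\triangle\{\zeta_k>0\})\le c/4$. The expectations in (e) are all at least $c/2$. By (F3), condition (e) eventually holds for any fixed $\sigma<c/2$.

*The learner.* At time $n$, select a candidate $(U,T,k,\sigma)$. Since $G$ has no split sequence, we can also select $(k',D,M)$ as in Section 4.4, with $\epsilon=\sigma/6$. Run the learner of Lemma 8, with $b=2k'$ and $C=C_U$, on the observations that follow those defining $D$ and $U$.

Eventually only finitely many pairs of candidates occur, and both members of each pair are recurrent. Consider such a pair. The set $D$ is safe. By (d), $\mathbb E[\psi_j\mathbf 1_{T_i\cap C_U}]\le0$ for all $i$ and $j$, so $C_U$ is tame. Lemma 8 therefore applies. As in Theorem 2, it remains to show that $\Gamma^*\ge\Gamma(g)$ almost surely, for each fixed $g\in G$ with $\Gamma(g)\ge0$.

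If $g$ vanishes on $U$, then (F1) gives $\{g\ne0\}\subset C_U$, so $\Gamma^*\ge\Gamma(g)$.

Otherwise, (F1) shows that $g$ satisfies the inequality in (e) each time the candidate passes. Hence $\mathbb E[\psi_k\mathbf 1_{T\cap\{g\ne0\}}]\ge\sigma$. Lemma 7 with $B=Z^c$, followed by (5), gives
$$\Gamma^*\ge\Gamma(g\mathbf 1_{Z^c})-\sigma/2\ge\Gamma(g).\qquad∎$$

## 6 Conclusion

Under the MAPE, every hypothesis on the target can be exchanged for an arbitrarily small tolerance, exactly when the class of models has no split sequence. The tolerance can be zero exactly when the class has no fading sequence. The usual parametric classes satisfy the first condition and fail the second.

Our learners enumerate candidates, and we claim neither computational efficiency nor a rate of convergence for them. It remains open whether the guarantee of Theorem 2 can be obtained for linear models in time polynomial in the dimension and the sample size, as the weighted median regression of [1] can be computed.
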